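# Sparse targets and the tractability of least-distance efficiency in nonlinear DEA models

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

In data envelopment analysis (DEA), each decision-making unit (DMU) receives an efficiency score and a target on the frontier. Least-distance DEA selects the target that is easiest to reach, by maximizing a decreasing function $g$ of the required improvements. For quasiconvex $g$ and $s$ outputs, Sekitani & Zhao (2022, 2023) obtain the output-oriented maximum over the weakly efficient frontier from $s$ linear programs (LPs). Their class contains the Russell measure (RM), the slack-based measure (SBM), and the geometric distance function (GDF). The resulting target changes only one output. The later models of Sekitani & Zhao (2024) and Hori & Sekitani (2026) also rest on one LP per input or output.

Are such narrow targets a feature of this method, or the price of tractability itself? This study answers the question under constant returns to scale, for every objective that is continuous, strictly decreasing, symmetric, and consistent across numbers of outputs. Denote by "support number" the least $\kappa$ such that some optimal target always changes at most $\kappa$ outputs.

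- If $\kappa$ is finite, a target of relative accuracy $\varepsilon$ is found by $O((s/\varepsilon)^\kappa)$ LPs and comparisons of values of $g$. Every finite $\kappa\ge1$ occurs.
- If $2\le\kappa<\infty$, the strong exponential time hypothesis (SETH) excludes time $s^{\kappa-\eta}\,\mathrm{poly}(n)$ for $n$ DMUs and any $\eta>0$, even at a fixed small accuracy.
- If $\kappa$ is infinite, the exponential time hypothesis (ETH) excludes a fully polynomial approximation scheme.

We then decide when $\kappa$ is finite in two large classes. In particular, SBM is, up to rescaling of scores, the only analytic quasiconcave objective with finite $\kappa$. The same construction shows that the input-oriented and non-oriented maximum GDF are strongly NP-hard.

The closest earlier results concern norms. Briec (1999) computes the $L_1$ and $L_\infty$ distances to the weakly efficient frontier by LP. Hardness is known for the containment of a ball in a convex hull (Freund & Orlin, 1985), and for maximizing $p$-norms and certain other quasiconvex functions over polytopes (Mangasarian & Shiau, 1986; Bodlaender et al., 1990). Knauer et al. (2013) prove parameterized hardness of $p$-norm maximization and approximate it by enumerating LPs. These works establish hardness for particular families. The criterion here is necessary and sufficient under ETH, and it assumes no convexity, homogeneity, or smoothness. Our reduction borrows the splitting of variables into groups from Williams (2005) and Pătraşcu & Williams (2010). The form of the dichotomy, in which a bounded invariant is the only source of tractability, follows Grohe (2007).

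## 2. Issue of single-output targets

An *instance* consists of positive rational data $(\boldsymbol x_j,\boldsymbol y_j)\in\mathbb R^m\times\mathbb R^s$, $j=1,\dots,n$, and a positive rational point $(\boldsymbol x,\boldsymbol y)$ of

$$P:=\Big\{(\boldsymbol x,\boldsymbol y)\ge\boldsymbol 0\ \Big|\ \sum_j\lambda_j\boldsymbol x_j\le\boldsymbol x,\ \sum_j\lambda_j\boldsymbol y_j\ge\boldsymbol y\ \text{ for some }\boldsymbol\lambda\ge\boldsymbol 0\Big\}.$$

The weakly efficient frontier $\partial^w(P)$ consists of the points of $P$ that cannot be strictly improved in all inputs and outputs at once. With $N(\boldsymbol y):=\mathrm{diag}(\boldsymbol y)$, the maximum efficiency measure is

$$f(\boldsymbol x,\boldsymbol y):=\max\{g_s(\boldsymbol\delta)\mid(\boldsymbol x,\boldsymbol y+N(\boldsymbol y)\boldsymbol\delta)\in\partial^w(P),\ \boldsymbol\delta\ge\boldsymbol 0\}.\tag{1}$$

A family $g=(g_s)_{s\ge1}$ of continuous functions $g_s:\mathbb R^s_+\to\mathbb R$ is *admissible* if:

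- **(A1)** $g_s$ is strictly decreasing in each coordinate;
- **(A2)** $g_s$ is invariant under permutations of the coordinates;
- **(A3)** $g_s(\boldsymbol\delta)\ge g_s(\boldsymbol\delta')$ if and only if $g_{s+1}(\boldsymbol\delta,0)\ge g_{s+1}(\boldsymbol\delta',0)$.

Condition (A3) says that an output changed by neither of two targets does not affect their order. We pad vectors with zeros when necessary and write $\boldsymbol\delta\preceq\boldsymbol\delta'$ if $g_s(\boldsymbol\delta)\ge g_s(\boldsymbol\delta')$, meaning that $\boldsymbol\delta$ is no more demanding. The symbols $\sim$ and $\succ$ have the corresponding meanings. Permuting coordinates or inserting zeros does not affect these relations.

The reciprocal power means

$$g^{(\alpha)}_s(\boldsymbol\delta):=\Big(\frac1s\sum_{r=1}^s(1+\delta_r)^\alpha\Big)^{-1/\alpha}\tag{2}$$

are admissible. They give RM for $\alpha=-1$, GDF in the limit $\alpha=0$, and SBM for $\alpha=1$. Table 1 shows that $\alpha=2$ can spread the improvement over two outputs and reverse a ranking.

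**Table 1: A two-output target and a rank reversal**

| DMU | $x_1$ | $y_1$ | $y_2$ | $f$ for SBM | $f$ for $\alpha=2$ | target for $\alpha=2$ |
|---|---|---|---|---|---|---|
| $A$ | 1 | 1 | 19 | 1 | 1 | (1, 19) |
| $B$ | 1 | 19 | 1 | 1 | 1 | (19, 1) |
| $C$ | 1 | 8 | 8 | 0.8 | 0.8 | (10, 10) |
| $E$ | 1 | 13 | 1 | 0.8125 | 0.7986 | (19, 1) |

The *support number* $\kappa(g)$ is the supremum, over all instances of all dimensions, of the least number of nonzero components in an optimal solution of (1). For $0<\varepsilon<1$, a feasible solution $\boldsymbol\delta$ of (1) is an *$\varepsilon$-closest target* if

$$g_s(\boldsymbol\delta)\le f(\boldsymbol x,\boldsymbol y)\le g_s((1-\varepsilon)\boldsymbol\delta).$$

When $g_s$ is a decreasing function of a norm, this is the usual approximation of the least distance within the factor $1/(1-\varepsilon)$.

We record the geometry of (1). The set $K:=\{\boldsymbol\delta\ge\boldsymbol 0\mid(\boldsymbol x,\boldsymbol y+N(\boldsymbol y)\boldsymbol\delta)\in P\}$ is a rational polytope that is downward closed in $\mathbb R^s_+$. Since $P$ is a cone with free disposal, $\boldsymbol\delta\in K$ is feasible for (1) exactly when no point of $K$ exceeds it in every coordinate. Put

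$$\delta_r^*:=\max\{t\mid t\boldsymbol e_r\in K\},\qquad D:=\min_r\delta_r^*.$$

If $D=0$, then $\boldsymbol 0$ is the optimal solution. Otherwise, define

$$U:=\{\boldsymbol v\ge\boldsymbol 0\mid\boldsymbol v\cdot\boldsymbol\delta\le1\ \ \forall\boldsymbol\delta\in K\},\qquad\gamma(\boldsymbol\delta):=\max_{\boldsymbol v\in U}\boldsymbol v\cdot\boldsymbol\delta .$$

The set $U$ is a rational polytope, and LP duality gives $K=\{\boldsymbol\delta\ge\boldsymbol 0\mid\gamma(\boldsymbol\delta)\le1\}$. The function $\gamma$ is nondecreasing and sublinear, and the feasible set of (1) is $\{\boldsymbol\delta\ge\boldsymbol 0\mid\gamma(\boldsymbol\delta)=1\}$. For nonzero $\boldsymbol d\ge\boldsymbol 0$, the number $1/\gamma(\boldsymbol d)$ is the value of the LP $\max\{t\mid t\boldsymbol d\in K\}$. By (A1), for $\boldsymbol\delta\ge\boldsymbol 0$,

$$\gamma(\boldsymbol\delta)\ge1\ \Longrightarrow\ g_s(\boldsymbol\delta)\le g_s(\boldsymbol\delta/\gamma(\boldsymbol\delta))\le f(\boldsymbol x,\boldsymbol y),\tag{3}$$

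and the first inequality is strict if $\gamma(\boldsymbol\delta)>1$.

The instance *generated by* $\boldsymbol a_1,\dots,\boldsymbol a_n\in\mathbb Q^s_+$ has one input, with $x_j=x=1$, $\boldsymbol y_j=\boldsymbol 1+\boldsymbol a_j$, and $\boldsymbol y=\boldsymbol 1$. Its set $K$ consists of the nonnegative vectors lying below a convex combination of the $\boldsymbol a_j$, so

$$U=\{\boldsymbol v\ge\boldsymbol 0\mid\boldsymbol a_j\cdot\boldsymbol v\le1,\ j=1,\dots,n\}.\tag{4}$$

The *simplex instance* of rational size $T>0$ is generated by $T\boldsymbol e_1,\dots,T\boldsymbol e_s$. Its feasible set is $\{\boldsymbol\delta\ge\boldsymbol 0\mid\|\boldsymbol\delta\|_1=T\}$.

## 3. Complexity of the generalized maximum efficiency measure

Throughout this section, $g$ is a fixed admissible family. Theorem 3.1 extends the LP approach to every finite support number.

**Theorem 3.1.** *Let $\kappa(g)=k<\infty$, let $\varepsilon\in(0,1)$ be rational, and put $M:=\lceil k/\varepsilon\rceil$. An $\varepsilon$-closest target can be found by at most $s+(sM+1)^k$ LPs and $(sM+1)^k$ comparisons of values of $g_k$ at rational points.*

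*Proof.* Compute all $\delta_r^*$, and return $\boldsymbol 0$ if $D=0$. Otherwise, list the nonzero vectors $\boldsymbol d$ that have at most $k$ nonzero components and satisfy $d_r/\delta_r^*\in\{0,1/M,\dots,1\}$ for all $r$. There are at most $(sM+1)^k$ of them. Among those with $\gamma(\boldsymbol d)\ge1-\varepsilon$, choose $\boldsymbol d'$ maximizing $g_s$, and return $\boldsymbol\delta:=\boldsymbol d'/\gamma(\boldsymbol d')$. By (A2) and (A3), this choice requires only comparisons of $g_k$.

Let $\boldsymbol p$ be an optimal solution with at most $k$ nonzero components, and round it down to a grid vector $\boldsymbol d$. Since $\gamma(\delta_r^*\boldsymbol e_r)=1$, sublinearity gives $1=\gamma(\boldsymbol p)\le\gamma(\boldsymbol d)+k/M$. Thus $\boldsymbol d$ is a candidate. As $(1-\varepsilon)\boldsymbol\delta\le\boldsymbol d'$, we obtain

$$g_s((1-\varepsilon)\boldsymbol\delta)\ge g_s(\boldsymbol d')\ge g_s(\boldsymbol d)\ge g_s(\boldsymbol p).\qquad\square$$

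The converse uses two standard hypotheses on formulas in conjunctive normal form (CNF) with $\nu$ variables (Impagliazzo & Paturi, 2001). ETH states that, for some $c_0>0$, 3-SAT cannot be decided in time $O(2^{c_0\nu})$. SETH states that, for every $\eta>0$, there is a $w$ such that $w$-SAT cannot be decided in time $O(2^{(1-\eta)\nu})$.

Theorem 3.2 applies to all deterministic algorithms, whether or not they use LP. Let $L$ denote the encoding length of an instance.

**Theorem 3.2.**

1. *Assume SETH, and let $k$ be an integer with $2\le k\le\kappa(g)$. There is an $\varepsilon>0$ such that, for every $\eta>0$, no algorithm finds $\varepsilon$-closest targets in time $s^{k-\eta}\,\mathrm{poly}(n)$.*
2. *Assume ETH, and let $\kappa(g)=\infty$. For every $d$, there is an $\varepsilon>0$ such that no algorithm finds $\varepsilon$-closest targets in time $O(L^d)$.*

*Both bounds hold on one-input instances whose entries lie in a finite set depending only on $g$ and on $k$ or $d$. They also hold for deciding whether $f(\boldsymbol x,\boldsymbol y)\ge g_s(\boldsymbol q)$, for a suitable fixed rational vector $\boldsymbol q$.*

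**Corollary 3.3.** *Assume ETH, and suppose that for each fixed $k$ the values of $g_k$ at rational points can be compared in polynomial time. Then $\varepsilon$-closest targets can be found in time polynomial in $L$ and $1/\varepsilon$ if and only if $\kappa(g)<\infty$.*

The corollary is immediate from the two theorems. To prove Theorem 3.2, we turn any one instance that needs $k$ outputs into a family of hard instances. Lemma 3.4 extracts a vector of output weights from that instance.

**Lemma 3.4.** *Suppose that an instance has an optimal solution with $k\ge1$ nonzero components and none with fewer. Let $\boldsymbol p\in\mathbb R^k_{++}$ list these components. There is a $\boldsymbol u\in\mathbb Q^k_{++}$ with $\boldsymbol u\cdot\boldsymbol p=1$ such that, for all $\boldsymbol\delta\in\mathbb R^k_+$,*

$$\boldsymbol\delta\preceq\boldsymbol p,\ \ \boldsymbol u\cdot\boldsymbol\delta\ge1\quad\Longrightarrow\quad\boldsymbol u\cdot\boldsymbol\delta=1,\ \ \boldsymbol\delta\sim\boldsymbol p,\ \ \boldsymbol\delta\in\mathbb R^k_{++}.\tag{5}$$

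*Proof.* Since $k\ge1$, we have $D>0$. Take a vertex of $U$ that attains $\gamma=1$ at the optimal solution, and let $\boldsymbol u$ be its restriction to the support of that solution.

Let $\boldsymbol\delta$ satisfy the premise of (5), and place it on the same support. Then $\gamma(\boldsymbol\delta)\ge\boldsymbol u\cdot\boldsymbol\delta\ge1$ and $g_s(\boldsymbol\delta)\ge f(\boldsymbol x,\boldsymbol y)$. By (3), $\gamma(\boldsymbol\delta)=1$ and $\boldsymbol\delta$ is optimal. The minimality of $k$ now gives (5). Finally, if $u_i=0$, then $\boldsymbol p-p_i\boldsymbol e_i$ would violate (5). $\square$

Lemma 3.5 shows that dividing any one weight between two outputs makes the corresponding hyperplane strictly harder to reach. For $k\ge2$, put $\theta:=1/k$ and

$$\boldsymbol u^i:=(u_1,\dots,u_{i-1},(1-\theta)u_i,u_{i+1},\dots,u_k,\theta u_i)\in\mathbb R^{k+1}_{++},\qquad i=1,\dots,k.$$

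**Lemma 3.5.** *Let $\boldsymbol p$ and $\boldsymbol u$ be as in Lemma 3.4, with $k\ge2$. There are a rational $\varepsilon\in(0,1)$ and a rational $\boldsymbol q\ge\boldsymbol p$ such that, for all $i$ and all $\boldsymbol z\in\mathbb R^{k+1}_+$,*

$$\boldsymbol u^i\cdot\boldsymbol z\ge1-\varepsilon\ \Longrightarrow\ \boldsymbol z\succ\boldsymbol q.$$

*Proof.* Suppose that $\boldsymbol u^i\cdot\boldsymbol z=1$ and $\boldsymbol z\preceq\boldsymbol p$. Let $\boldsymbol z':=(z_1,\dots,z_k)$, and obtain $\boldsymbol z''$ from $\boldsymbol z'$ by replacing $z_i$ with $z_{k+1}$. By (A1)–(A3), $\boldsymbol z'\preceq\boldsymbol p$ and $\boldsymbol z''\preceq\boldsymbol p$. Hence (5) gives $\boldsymbol u\cdot\boldsymbol z'\le1$ and $\boldsymbol u\cdot\boldsymbol z''\le1$. Both are equalities, because

$$(1-\theta)\,\boldsymbol u\cdot\boldsymbol z'+\theta\,\boldsymbol u\cdot\boldsymbol z''=\boldsymbol u^i\cdot\boldsymbol z=1.$$

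Applying (5) to $\boldsymbol z'$ gives $\boldsymbol z'\sim\boldsymbol p$, and applying it to $\boldsymbol z''$ gives $z_{k+1}>0$. By (A1), $\boldsymbol z\succ\boldsymbol z'\sim\boldsymbol p$, a contradiction.

Therefore $g_{k+1}<g_{k+1}(\boldsymbol p,0)$ on the compact set $Z:=\bigcup_i\{\boldsymbol z\ge\boldsymbol 0\mid\boldsymbol u^i\cdot\boldsymbol z=1\}$. By continuity, $g_{k+1}<g_{k+1}(\boldsymbol q,0)$ on $(1-\varepsilon)Z$ when $\varepsilon$ is small and $\boldsymbol q$ is close to $\boldsymbol p$. Every $\boldsymbol z\ge\boldsymbol 0$ with $\boldsymbol u^i\cdot\boldsymbol z\ge1-\varepsilon$ lies above a point of $(1-\varepsilon)Z$, so (A1) completes the proof. $\square$

We now encode a CNF formula with $\nu\ge k\ge2$ variables, using any $\boldsymbol u\in\mathbb Q^k_{++}$. Divide the variables into $k$ nonempty groups of size at most $\lceil\nu/k\rceil$. Let $V_i$ be the set of truth assignments to group $i$, and create one output for each element of each $V_i$. For a clause $C$, let $V_i(C)\subseteq V_i$ consist of the assignments that make no literal of $C$ true. Consider the instance generated by

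$$\boldsymbol a_i:=\frac1{u_i}\sum_{r\in V_i}\boldsymbol e_r,\qquad\boldsymbol a_C:=\frac1{k-1}\sum_{l=1}^k\frac1{u_l}\sum_{r\in V_l(C)}\boldsymbol e_r,\tag{6}$$

with one DMU for each group $i$ and each clause $C$. It has $s\le2k\,2^{\nu/k}$ outputs and $D>0$.

To *decode* $\boldsymbol\delta\in\mathbb R^s_+$, choose in each $V_i$ an element $r_i$ maximizing $\delta_r$, breaking ties arbitrarily. Together, $r_1,\dots,r_k$ form a truth assignment.

**Lemma 3.6.**

1. *If $(r_1,\dots,r_k)\in V_1\times\dots\times V_k$ satisfies the formula, then $\sum_iu_i\boldsymbol e_{r_i}\in U$.*
2. *If the assignment decoded from $\boldsymbol\delta\ge\boldsymbol 0$ does not satisfy the formula, then $\gamma(\boldsymbol\delta)\le\boldsymbol u^i\cdot\boldsymbol z$ for some $i$ and some vector $\boldsymbol z$ formed from $k+1$ distinct coordinates of $\boldsymbol\delta$.*

*Proof.* For a satisfying assignment and any clause $C$, at most $k-1$ indices $i$ have $r_i\in V_i(C)$. Part 1 follows from (4).

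For part 2, take $\boldsymbol v\in U$ with $\boldsymbol v\cdot\boldsymbol\delta=\gamma(\boldsymbol\delta)$, and let $C$ be a violated clause. From $\boldsymbol a_C\cdot\boldsymbol v\le1$ we get $\sum_l v_{r_l}/u_l\le k-1$. Hence $v_{r_i}\le(1-\theta)u_i$ for some $i$.

Put $z_l:=\delta_{r_l}$ for $l\le k$, and let $z_{k+1}$ be the largest $\delta_r$ with $r\in V_i\setminus\{r_i\}$. The constraint $\boldsymbol a_l\cdot\boldsymbol v\le1$ says that $\sum_{r\in V_l}v_r\le u_l$. It gives $\sum_{r\in V_l}v_r\delta_r\le u_lz_l$ for $l\ne i$. Since $z_i\ge z_{k+1}$, it also gives

$$\sum_{r\in V_i}v_r\delta_r\le v_{r_i}z_i+(u_i-v_{r_i})z_{k+1}\le(1-\theta)u_iz_i+\theta u_iz_{k+1}.$$

Adding these inequalities proves part 2. $\square$

*Proof of Theorem 3.2.* Let $2\le k\le\kappa(g)$. After increasing $k$ if necessary, which only strengthens the conclusion, some instance satisfies the hypothesis of Lemma 3.4. Fix $\boldsymbol p,\boldsymbol u,\boldsymbol q,\varepsilon$ from Lemmas 3.4 and 3.5. These are constants independent of the formula, and the reduction uses only the rational ones. Given a formula, build the instance (6).

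Let $\boldsymbol\delta$ be feasible, and suppose that its decoded assignment is not satisfying. Apply Lemma 3.6(2) to $(1-\varepsilon)\boldsymbol\delta$, which has the same decoding and has $\gamma=1-\varepsilon$. Lemma 3.5 then yields

$$\boldsymbol\delta\succeq(1-\varepsilon)\boldsymbol\delta\succeq\boldsymbol z\succ\boldsymbol q\succeq\boldsymbol p.\tag{7}$$

If the formula is unsatisfiable, (7) holds for every feasible $\boldsymbol\delta$. Thus $f(\boldsymbol x,\boldsymbol y)<g_s(\boldsymbol q)$.

If $(r_1,\dots,r_k)$ satisfies the formula, Lemma 3.6(1) gives $\gamma(\sum_ip_i\boldsymbol e_{r_i})\ge\boldsymbol u\cdot\boldsymbol p=1$. By (3), $f(\boldsymbol x,\boldsymbol y)\ge g_s(\boldsymbol p)\ge g_s(\boldsymbol q)$. Moreover, every $\varepsilon$-closest target has $(1-\varepsilon)\boldsymbol\delta\preceq\boldsymbol p$, so by (7) it decodes to a satisfying assignment.

Either task therefore decides satisfiability. Building the instance takes time $2^{\nu/k}$ times a polynomial in the length of the formula. Decoding takes time quasilinear in the length of the target.

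In part 1, we may assume $\eta\le1$. An algorithm with time $s^{k-\eta}\mathrm{poly}(n)$ would decide every CNF formula in time $2^{(1-\eta/k)\nu}$ times a polynomial, contrary to SETH.

In part 2, we may assume $d\ge1$, and we choose $k>d/c_0$. Since $L=O(sn)$, an algorithm with time $O(L^d)$ would decide 3-SAT in time $2^{d\nu/k}\mathrm{poly}(\nu)$, contrary to ETH. $\square$

**Sharpness of the exponent.** Fix $\varepsilon$, let $2\le\kappa<\infty$, and assume polynomial-time comparisons. Each LP in Theorem 3.1 has $n+1$ variables. The ellipsoid method thus gives total time $s^{\kappa+1+o(1)}$, times a polynomial in $n$, $m$, and the length of an entry. On generated instances, the output constraints outside the support of $\boldsymbol d$ can be dropped, and the factor becomes $s^{\kappa+o(1)}$. Under SETH and for small $\varepsilon$, the optimal exponent of $s$ is therefore exactly $\kappa$ on generated instances. It lies in $[\kappa,\kappa+1]$ in general.

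**Necessity of the axioms.** None of (A1)–(A3) can be omitted from Corollary 3.3. The radial objective $1/(1+\|\boldsymbol\delta\|_\infty)$ lacks only the strictness in (A1). One LP computes it, yet its unique optimum on a simplex instance changes every output.

For the other two axioms, let $s\ge2$, put $\mu_j:=\min\{\delta_1,\dots,\delta_j\}$ and $\mu_{s+1}:=0$, and take $g_s=1/(1+G)$ with

$$G(\boldsymbol\delta):=\|\boldsymbol\delta\|_1-\sum_{j=2}^sw_j\mu_j .$$

The choice $w_j=2^{-j}$ satisfies (A1) and (A3). The choice $w_s=1/2$, with all other $w_j=0$, satisfies (A1) and (A2). In both cases, $G$ is positively homogeneous and additive over the decomposition

$$\boldsymbol\delta=\sum_j(\mu_j-\mu_{j+1})(\boldsymbol e_1+\dots+\boldsymbol e_j)+\sum_r(\delta_r-\mu_r)\boldsymbol e_r .$$

Since $\gamma$ is sublinear, one of these directions maximizes $\gamma/G$. Hence $2s$ LPs solve (1) exactly.

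Replacing each minimum in $G$ by the arithmetic mean gives a positive linear form $\boldsymbol u\cdot\boldsymbol\delta\le G(\boldsymbol\delta)$, with equality only for constant vectors. On the instance generated by the vectors $\boldsymbol e_r/u_r$, the unique optimum therefore changes every output.

## 4. Properties of the support number

Proposition 4.1 identifies the case in which the formulas of Sekitani & Zhao (2022) persist.

**Proposition 4.1.** *An admissible $g$ has $\kappa(g)=1$ if and only if $g_s(\boldsymbol\delta)\le g_s(\|\boldsymbol\delta\|_1\boldsymbol e_1)$ for all $s$ and all $\boldsymbol\delta\ge\boldsymbol 0$. In that case, $f(\boldsymbol x,\boldsymbol y)=g_s(D\boldsymbol e_1)$.*

*Proof.* Necessity follows from the simplex instances and continuity. Conversely, let $D>0$ and let $\boldsymbol\delta$ be feasible. Then $1=\gamma(\boldsymbol\delta)\le\sum_r\delta_r/\delta_r^*\le\|\boldsymbol\delta\|_1/D$, so $g_s(\boldsymbol\delta)\le g_s(D\boldsymbol e_1)$. This value is attained at $D\boldsymbol e_r$ for any $r$ with $\delta_r^*=D$. $\square$

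An analyst who prefers balanced improvements would choose a quasiconcave objective, for which mixing two equally demanding plans never makes them more demanding. Theorem 4.2 singles out SBM among such objectives.

**Theorem 4.2.** *Let $g$ be admissible, with each $g_s$ quasiconcave on $\mathbb R^s_+$ and real analytic on $\mathbb R^s_{++}$. If each $g_s$ is a strictly increasing transformation of the SBM objective, then $\kappa(g)=1$. Otherwise, $\kappa(g)=\infty$.*

*Proof.* The first claim follows from Proposition 4.1. Suppose that $\kappa(g)<\infty$, and take a simplex instance of size $T$ with $s>\kappa(g)$. It has an optimal solution $\boldsymbol p$ with a zero component. By symmetry and quasiconcavity, the whole convex hull of the permutations of $\boldsymbol p$ is optimal.

Differences of these permutations include a nonzero multiple of every $\boldsymbol e_r-\boldsymbol e_l$. The hull therefore has nonempty interior relative to the simplex. By analyticity and continuity, $g_s$ is constant on the simplex. As $T$ is an arbitrary positive rational, $g_s$ is a strictly decreasing function of $\|\boldsymbol\delta\|_1$. By (A3), the same holds for smaller $s$. $\square$

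Next, call $g$ *separable* if each $g_s$ is a continuous, strictly decreasing function of $\sum_rh(\delta_r)$. Here $h$ is continuous, strictly increasing, independent of $s$, and satisfies $h(0)=0$. Such a family is admissible, and by Proposition 4.1 it has $\kappa=1$ exactly when $h$ is subadditive. Theorem 4.3 decides finiteness from the average cost $\rho(t):=h(t)/t$.

**Theorem 4.3.** *Let $g$ be separable, and suppose that $\rho$ is monotone near $0$ and monotone near $\infty$. Then $\kappa(g)<\infty$ if and only if both of the following hold:*

- *(a) $\rho$ is nonincreasing near $0$;*
- *(b) for every $t>0$, we have $\rho(t')\le\rho(t)$ for all sufficiently large $t'$.*

*Proof.* Assume (a) and (b), and take $\boldsymbol p$ and $\boldsymbol u$ from Lemma 3.4. No index set $J$ with $|J|\ge2$ can satisfy

$$\rho\Big(\sum_{r\in J}p_r\Big)\le\min_{r\in J}\rho(p_r).\tag{8}$$

Otherwise, move all the mass in $J$ to an index of $J$ with the largest $u_r$. This does not increase $\sum_r h(p_r)$, does not decrease $\boldsymbol u\cdot\boldsymbol p$, and creates a zero, contrary to (5).

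By (b) and eventual monotonicity, $\rho$ is eventually nonincreasing. Choose $0<t_1<t_2$ such that $\rho$ is nonincreasing on $(0,2t_1]$ and on $[t_2,\infty)$. Applying (b) to a minimizer of $\rho$ on $[t_1,t_2]$ gives an integer $R\ge2$ with $\rho(t)\le\min_{[t_1,t_2]}\rho$ for all $t\ge Rt_1$. Since (8) is impossible, $\boldsymbol p$ has at most one component in $(0,t_1]$, at most one in $[t_2,\infty)$, and fewer than $R$ in between. Thus $\kappa(g)\le R+1$.

Conversely, let $\kappa(g)=k<\infty$, and put

$$H(T):=\min\Big\{\sum_{r=1}^kh(z_r)\ \Big|\ \boldsymbol z\in\mathbb R^k_+,\ \|\boldsymbol z\|_1=T\Big\}.$$

On a simplex instance, a sparse optimum is no worse than the equal split. Using continuity for irrational $T$, we obtain

$$H(T)\le T\rho(T/s)\qquad(T>0,\ s\ge k).\tag{9}$$

If (a) fails, then $\rho$ is nondecreasing on some $(0,T]$ and strictly exceeds $\rho(0+)$ there. Hence $H(T)>T\rho(0+)$, which contradicts (9) as $s\to\infty$.

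If (b) fails at $t$, eventual monotonicity gives $\rho(t')>\rho(t)$ for all large $t'$. Let $\rho_\infty\in[\rho(t),\infty]$ be the limit of $\rho$ at infinity, and consider $\psi(z):=h(z)-\rho(t)z$.

- If $\inf\rho<\rho_\infty$, choose $t$ anew with $\rho(t)<\rho_\infty$. Then $\psi$ is bounded below and tends to infinity.
- Otherwise, $\rho(t)=\inf\rho$. Then $\psi\ge0$, and $\psi(z)>0$ for large $z$.

Take $T=st$. A minimizer $\boldsymbol z$ defining $H(T)$ has a component of size at least $st/k$. In both cases, $H(T)-T\rho(t)=\sum_{r=1}^k\psi(z_r)>0$ for large $s$, contrary to (9). $\square$

For the family (2), $h(t)=((1+t)^\alpha-1)/\alpha$, read as $\log(1+t)$ at $\alpha=0$. This function is concave for $\alpha\le1$ and strictly convex for $\alpha>1$. Consequently,

$$\kappa(g^{(\alpha)})=1\quad(\alpha\le1),\qquad\kappa(g^{(\alpha)})=\infty\quad(\alpha>1).$$

Intermediate cases exist. The function $h(t)=t/(1+t)+t^3/(1+t^3)$ satisfies (a) and (b), while $h(1)=1>8/9=2h(1/2)$. It thus has $2\le\kappa<\infty$. Proposition 4.4 shows that no finite value is missing.

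**Proposition 4.4.** *For every integer $k\ge2$, the separable family with $h(t)=t+\frac12\max\{0,\min\{t-1,k-t\}\}$ has $\kappa=k$.*

*Proof.* We have $h(t)\ge t$, with equality exactly on $[0,1]\cup[k,\infty)$. On the simplex instance with $s=k$ and $T=k-1/2$, the optimal solutions are those whose components are all at most 1. They have $k$ nonzero components, so $\kappa\ge k$.

Suppose that a vector $\boldsymbol p$ from Lemma 3.4 has more than $k$ components. While two components lie in $(0,1)$, shift mass between them toward the one with the larger weight $u_r$ (either one in a tie), until one reaches 0 or 1. This preserves $\sum_rh(p_r)$ and does not decrease $\boldsymbol u\cdot\boldsymbol p$. By (5), no component reaches 0.

Eventually at most one component is below 1, so the total mass is at least $k$. Moving all of it to a coordinate of largest weight does not increase $\sum_r h(p_r)$, and contradicts (5). $\square$

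## 5. Input side of the geometric distance function

The GDF of Portela & Thanassoulis (2006) takes a geometric mean over inputs as well as outputs. With one output, its non-oriented maximum version is

$$\Gamma:=\max\Big\{\frac{\prod_{r=1}^m(1-\delta_r)^{1/m}}{\phi}\ \Big|\ (\boldsymbol x-N(\boldsymbol x)\boldsymbol\delta,\phi y)\in\partial^w(P),\ \boldsymbol\delta\ge\boldsymbol 0,\ \phi\ge1\Big\}.$$

The input-oriented version fixes $\phi=1$. The two values coincide, because dividing a frontier point by $\phi$ preserves feasibility and the objective value. Although the output-oriented maximum GDF needs only $s$ LPs, Theorem 5.1 shows that these versions are hard.

**Theorem 5.1.** *Computing $\Gamma$ within absolute error $1/(6m^3)$ is NP-hard, even with one output and positive integer data bounded by $m$.*

*Proof.* Take a CNF formula with $k\ge2$ variables. Form the vectors (6) with one variable per group and $\boldsymbol u=(2,\dots,2)$, and let $K$ and $\gamma$ be those of the generated instance. Now use the $m=2k$ coordinates as inputs, setting $\boldsymbol x_j:=\boldsymbol 1-\boldsymbol a_j$, $y_j:=1$, and $(\boldsymbol x,y):=(\boldsymbol 1,1)$. Multiplying all inputs by $2(k-1)$ gives positive integers bounded by $m$ and does not change $\Gamma$.

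For $\boldsymbol\delta\ge\boldsymbol 0$, the point $(\boldsymbol 1-\boldsymbol\delta,1)$ lies in $P$ exactly when $\boldsymbol\delta\in K$. It is weakly efficient exactly when $\gamma(\boldsymbol\delta)=1$. With $h(t):=-\log(1-t)$, we therefore have

$$-m\log\Gamma=\min\Big\{\sum_rh(\delta_r)\ \Big|\ \boldsymbol\delta\ge\boldsymbol 0,\ \gamma(\boldsymbol\delta)=1\Big\}.$$

Put $t_0:=1/m$. If $(r_1,\dots,r_k)$ satisfies the formula, Lemma 3.6(1) gives $\gamma(t_0\sum_i\boldsymbol e_{r_i})\ge1$. Scaling this vector down to the frontier shows that $-m\log\Gamma\le kh(t_0)$. Thus $\Gamma\ge\sqrt{1-1/m}$.

If the formula is unsatisfiable, Lemma 3.6(2) shows that every feasible $\boldsymbol\delta$ has $k+1$ distinct coordinates satisfying, after relabeling,

$$z_1+\dots+z_{k-1}+(1-\theta)z_k+\theta z_{k+1}\ge\tfrac12=kt_0.$$

Let $\beta:=h'(t_0)=1/(1-t_0)$. For the first $k-1$ coordinates, use the tangent inequality $h(z)\ge h(t_0)+\beta(z-t_0)$. For the last two, use $h(z)\ge z\ge\beta(1-\theta)z\ge\beta\theta z$. Summing gives

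$$\sum_rh(\delta_r)\ge kh(t_0)+\beta t_0-h(t_0)\ge kh(t_0)+\frac1{2m^2},$$

because $\beta t_0-h(t_0)=\sum_{j\ge2}(1-1/j)t_0^j$. Hence $\Gamma\le\sqrt{1-1/m}\;e^{-1/(2m^3)}$. For $m\ge4$, the two bounds on $\Gamma$ differ by more than $1/(3m^3)$, so the stated accuracy decides satisfiability. $\square$

## References

[1] Bodlaender, H. L., Gritzmann, P., Klee, V., & van Leeuwen, J. (1990). Computational complexity of norm-maximization. Combinatorica, 10, 203–225.

[2] Briec, W. (1999). Hölder distance function and measurement of technical efficiency. Journal of Productivity Analysis, 11, 111–131.

[3] Freund, R. M., & Orlin, J. B. (1985). On the complexity of four polyhedral set containment problems. Mathematical Programming, 33, 139–145.

[4] Grohe, M. (2007). The complexity of homomorphism and constraint satisfaction problems seen from the other side. Journal of the ACM, 54(1).

[5] Hori, A., & Sekitani, K. (2026). A closer target setting approach to boundary problems with the Russell graph measure. arXiv:2605.05860.

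[6] Impagliazzo, R., & Paturi, R. (2001). On the complexity of k-SAT. Journal of Computer and System Sciences, 62, 367–375.

[7] Knauer, C., König, S., & Werner, D. (2013). Fixed parameter complexity and approximability of norm maximization. arXiv:1307.6414.

[8] Mangasarian, O. L., & Shiau, T.-H. (1986). A variable-complexity norm maximization problem. SIAM Journal on Algebraic and Discrete Methods, 7, 455–461.

[9] Pătraşcu, M., & Williams, R. (2010). On the possibility of faster SAT algorithms. Proceedings of SODA 2010, 1065–1075.

[10] Portela, M. C. A. S., & Thanassoulis, E. (2006). Malmquist indexes using a geometric distance function (GDF). Journal of Productivity Analysis, 25, 25–41.

[11] Sekitani, K., & Zhao, Y. (2022). LP approach to the least-distance efficiency of nonlinear DEA models. Operations Research Society of Japan, 2022 Spring Conference.

[12] Sekitani, K., & Zhao, Y. (2023). Least-distance approach for efficiency analysis: A framework for nonlinear DEA models. European Journal of Operational Research, 306, 1296–1310.

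[13] Sekitani, K., & Zhao, Y. (2024). Closest targets in Russell graph measure of strongly monotonic efficiency for an extended facet production possibility set. arXiv:2312.15422.

[14] Williams, R. (2005). A new algorithm for optimal 2-constraint satisfaction and its implications. Theoretical Computer Science, 348, 357–365.
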